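\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{The Effect of the Permutation on the Distribution of\\
Cycle Lengths in Turbo Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how large the parameter $S$ of an ``S-random''
permutation must be before it changes the length of the shortest cycle
through a typical node of a turbo graph. At block length $n$ the largest
possible $S$ is about $\sqrt n$. We fix any $c<1$, let $S\le c\sqrt n$,
and choose the permutation uniformly among those meeting the S-random
condition. We prove that, with probability tending to one, the fraction
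of nodes on no cycle of length $k$ or less is $e^{-2^{k-1}/n}+o(1)$ for
all $k$. This is the formula that Ge, Eppstein and Smyth derived
heuristically for unconstrained permutations. The result holds for
spread measured in any norm, up to any fixed fraction less than one of
the corresponding packing limit. It can fail at the limit itself. We
also show that a designed permutation can move the whole distribution by
a constant factor: for every large $n$ there is a turbo graph of girth
at least $(\frac43-o(1))\log_2 n$.
\end{abstract}

\section{Introduction}

The iterative decoder for turbo codes [1] is belief propagation on a
graph with cycles [2]. The shortest cycle through a node determines how
soon information sent out by that node can return to it. Ge, Eppstein
and Smyth [3] studied this length for a random permutation of block
length $n$. Under two independence assumptions they found that a random
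node is on no cycle of length $k$ or less with probability about
$e^{-(2^{k-1}-4)/n}$. Thus the typical length is $\log_2 n+O(1)$.

They also simulated S-random permutations [4], which send nearby
positions to distant ones, and saw little change. For example, at
$n=64000$ the formula gives $0.599$ for $k=16$ and $0.129$ for $k=18$,
while their simulations with $S=100$ gave $0.601$ and $0.133$. Here $S$
is about $0.4\sqrt n$. Does a larger $S$ eventually move the curve? If
not, does any permutation move it substantially to the right?

There is reason to expect a change. An S-random permutation is a packing
of $n$ squares that cover a fraction of about $S^2/n$ of the available
area, and dense random packings can have long-range order [5]. In this
paper we prove that, for the uniform distribution on S-random
permutations, the curve is asymptotically the same at every fixed
density below one. The proof does not need to know whether the packing
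is ordered. We then answer the second question by constructing
permutations whose shortest cycle is longer, by a factor of $4/3-o(1)$,
than the typical length for a random permutation.

Section \ref{sec:notation} gives definitions, states the results and
reviews earlier work. In Section \ref{sec:gas} we compare S-random
permutations with a gas of hard particles. Section \ref{sec:blocks} uses
the comparison to show that most points of the permutation can be
shuffled locally, and Section \ref{sec:walk} shows that this shuffling
randomizes long walks. With these tools, Section \ref{sec:law} derives
the distribution of the shortest cycle at a node. Section
\ref{sec:limit} treats the packing limit and Section \ref{sec:girth}
constructs turbo graphs of large girth. Section \ref{sec:conclusion}
contains the conclusions.

\section{Background and Notation}
\label{sec:notation}

\subsection{Turbo Graphs and Pictures}

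Let $\pi$ be a permutation of $[n]=\{1,\ldots,n\}$. Its {\em turbo
graph} consists of two paths of $n$ nodes, called the {\em chains} or
{\em sides}, and a {\em cross edge} from node $i$ on side 1 to node
$\pi(i)$ on side 2 for each $i$. We identify this edge with the {\em
point} $(i,\pi(i))$. As in the basic model of [3], every edge has length
one and cycles are simple. Let $\Phi_\pi(k)$ be the fraction of the $2n$
nodes that are on no cycle of length $k$ or less.

A walk from a given node is described by a word in the letters $+$ and
$-$ (steps along a chain) and $\times$ (a cross edge). The word of a
cycle has a positive even number of letters $\times$, and contains none
of ${+}{-}$, ${-}{+}$, ${\times}{\times}$, even when read cyclically.
The two directions of travel give two words with different first
letters. Following [3], we call such a pair of words a {\em picture}.

If $\times$ is given weight $y$, the transfer matrix for these words has
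as eigenvalues $1$ and the roots of $x^2-x-2y$. Averaging over $y=\pm1$
gives $2^{\ell-1}+O(2^{\ell/2})$ words of length $\ell$. Hence, in
agreement with [3], the number of pictures of length at most $k$ is
\begin{equation}
2^{k-1}+O(2^{k/2}). \label{eq:pictures}
\end{equation}

\subsection{S-random Permutations}

The S-random condition [3, 4] is
\begin{equation}
0<|i-j|\le S\quad\Longrightarrow\quad|\pi(i)-\pi(j)|\ge S.
\label{eq:srandom}
\end{equation}
More generally, fix a norm on the plane, and let ${\cal F}$ be a
symmetric set with $\{\|v\|<S\}\subseteq{\cal F}\subseteq\{\|v\|\le S\}$.
Let $\Omega(n,S)$ be the set of permutations in which no two distinct
points have their difference in ${\cal F}$. Condition (\ref{eq:srandom})
is an instance with the maximum norm. Crozier's high-spread condition
[6] is an instance with the $\ell_1$ norm. For $S=0$ there is no
constraint.

Let $\sigma^*$ be the largest minimum distance of a planar lattice of
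determinant one. It is $1$ for the maximum norm, $\sqrt2$ for the
$\ell_1$ norm, and $(4/3)^{1/4}$ for the Euclidean norm. No packing by
translates of a convex disc is denser than the best lattice packing [7].
So if $c>\sigma^*$ is fixed, $\Omega(n,S)$ is empty for $S\ge c\sqrt n$
and large $n$. We call $\sigma^*\sqrt n$ the {\em packing limit}.

\begin{theorem}\label{thm:main}
Fix a norm and a constant $0<c<\sigma^*$, and let
$0\le S=S(n)\le c\sqrt n$. Then $\Omega(n,S)$ is nonempty for large $n$,
and if $\pi$ is uniformly distributed on it, then
\[
\sup_{k\ge1}\left|\Phi_\pi(k)-e^{-2^{k-1}/n}\right|\longrightarrow0
\]
in probability as $n\to\infty$.
\end{theorem}

The theorem is false for $c=\sigma^*$ in the maximum norm.

\begin{proposition}\label{prop:limit}
If $S\ge2$ is an integer and $n=S(S+1)$, then exactly two permutations
satisfy (\ref{eq:srandom}), and both have $\Phi_\pi(8)=0$.
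\end{proposition}

Our last result places no spread condition on the permutation.

\begin{theorem}\label{thm:girth}
For every large $n$ there is a permutation of $[n]$ whose turbo graph
has girth at least $(\frac43-O(1/\log\log n))\log_2n$. The bound holds
even when each chain is closed into a cycle.
\end{theorem}

\subsection{Earlier Work}

Bonneau et al.\ [8] obtained a formula of the same type as that of [3]
for random regular graphs, using approximate recursions. In such
unconstrained models, distances and short cycles can be analyzed
rigorously [9, 10, 11]. We use the method of moments and switchings from
that literature. The probability that a random permutation meets a
spread condition has been studied for fixed $S$ [12, 13]. At the other
extreme, the largest possible spread has been determined in several
settings [14, 15], and [15] shows that extremal permutations in the
cyclic setting can be very rigid.

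We know of no earlier theorem on cycle lengths for $S$ of order
$\sqrt n$, which is the range used in code design. In this range a
random permutation violates the condition at a number of pairs
proportional to $n$, so the constraint is not a small perturbation.
Earlier work on girth is discussed in Section \ref{sec:girth}.

Throughout Sections \ref{sec:gas}--\ref{sec:law}, $n$ is large and
constants may depend on the norm and on $c$. ``With high probability''
means with probability $1-o(1)$.

\section{Comparison with a Hard-Core Gas}
\label{sec:gas}

\subsection{The Gas}

We rescale so that there is one point per unit area. Put
\[
Q=[0,\sqrt n]^2,\qquad \sigma=S/\sqrt n,\qquad \eta=n^{-1/20},\qquad
r_0=\max(0,\sigma-\sqrt\eta).
\]
For $z>0$, let $\nu$ be the measure on finite subsets of a region that
has density $z^m/m!$ on ordered $m$-tuples. It satisfies
\begin{equation}
\int\sum_{\omega_1\subseteq\omega}F(\omega_1,\omega\setminus\omega_1)
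\,d\nu(\omega)=\iint F(\omega_1,\omega_2)\,d\nu(\omega_1)\,d\nu(\omega_2)
\label{eq:split}
\end{equation}
for $F\ge0$. Let $Z(R)$ be the $\nu$-measure of the subsets of a region
$R$ in which all distances are at least $r_0$. Restricting $\nu$ to
these subsets and dividing by $Z(R)$ gives the {\em hard-core gas} on
$R$ with activity $z$. We write $\mu$ for the gas on $Q$.

We use the standard bounds $Z(R)\le e^{z|R|}$ and
$Z(R\cup R')\le Z(R)Z(R')$, where $|R|$ denotes area. Also, by
(\ref{eq:split}), the $m$-point correlation functions of the gas are at
most $z^m$ (see [16]).

A set of $n$ points in $Q$ defines a permutation, by replacing each
coordinate by its rank. Divide $[0,\sqrt n]$ into equal {\em grid
intervals} of length between $\eta$ and $2\eta$. These cut $Q$ into
vertical strips, and also into horizontal strips. Call an $n$-point set
{\em regular} if the number of points in each strip is within a factor
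$1\pm\eta^{3/4}$ of the area of the strip. If two points of a regular
set are at distance $x$, then the corresponding points of the
permutation are at distance
\begin{equation}
\sqrt n\left(x+O(\eta^{3/4}(1+x))\right). \label{eq:ranks}
\end{equation}

Conversely, let $\pi$ be uniform on $\Omega(n,S)$. Take two sorted
samples $x_1<\cdots<x_n$ and $y_1<\cdots<y_n$ of uniform points in
$[0,\sqrt n]$, independent of each other and of $\pi$. Set
$\omega_\pi=\{(x_i,y_{\pi(i)}):i\in[n]\}$. By Chernoff's bound,
$\omega_\pi$ is regular with high probability. When it is regular,
(\ref{eq:ranks}) shows that all its distances are at least $r_0$.

\subsection{Transferring Rare Events}

The next lemma is a form of the equivalence of ensembles [16]. The
additional difficulty is that a permutation has exactly uniform
marginals, while a dense gas might arrange itself in rows or columns. We
overcome this by assembling independent, translation-invariant samples
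in tiles whose sides are diagonal.

\begin{lemma}\label{lem:transfer}
The set $\Omega(n,S)$ is nonempty. There are a constant $z_0$ and an
activity $z=z(n)\in[1,z_0]$ such that, uniformly over events ${\cal E}$,
\[
\Pr(\omega_\pi\in{\cal E})\le e^{n^{0.98}}\mu({\cal E})+o(1).
\]
\end{lemma}

\begin{proof}
Tile the plane by translates of the diamond $|x|+|y|\le1/\eta$, meeting
edge to edge. Identifying opposite sides of a tile gives a torus $T$.
The gas on $T$, with distances measured on the torus, is translation
invariant. Let $Z_T(z)$ be its partition function and $\rho(z)$ its
expected number of points per unit area.

{\em Choosing the activity.} Since $c<\sigma^*$, for some constant
$\xi>0$ there is a lattice with minimum distance $c+3\xi$ and density
$\rho_0>1$. Take the lattice points of a tile that are farther than
$c+1+\xi$ from its boundary, and move each by at most $\xi$. All the
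resulting sets are allowed, so
$Z_T(z)\ge(za)^{(\rho_0-o(1))|T|}$, where $a$ is the area of a ball of
radius $\xi$. Now $\log Z_T$ is convex in $\log z$ with derivative
$\rho(z)|T|$, and $Z_T(1)\le e^{|T|}$. Hence for $z>1$,
\[
\rho(z)\ge\frac{(\rho_0-o(1))\log(za)-1}{\log z}.
\]
Fix $z_0$ so that $\rho(z_0)\ge(1+\rho_0)/2$ for large $n$.

Call a point {\em crowded} if another point is within torus distance
$\sigma+\sqrt\eta$ of it. For $z\le z_0$ the two-point correlation bound
shows that crowded points have density $O(\sqrt\eta)$. The density of
uncrowded points is continuous in $z$, is at most $1$ at $z=1$, and
exceeds $1$ by a constant at $z=z_0$. Choose $z\in[1,z_0]$ at which it
equals $1+C\eta$, where $C$ is a large constant. Then
$\rho(z)=1+O(\sqrt\eta)$.

{\em Building a permutation.} Let $t=O(\eta^2n)$ be the number of tiles
meeting $Q$. Their union $U$ has area $(1+O(\eta))n$. Put an independent
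sample of the torus gas in each of these tiles, and call the union
$\omega'$. Delete the crowded points, the points outside $Q$, and the
points within distance $c+1$ of a tile boundary. All remaining distances
are at least $\sigma+\sqrt\eta$.

Because the tile boundaries are diagonal, the zones around them occupy
an $O(\eta)$ fraction of every strip. So if $C$ is large enough, the
expected number of remaining points in each strip is between $1+2\eta$
and $1+C\eta$ times its area. By the correlation bound, the number $N$
of points in a tile satisfies $E\,2^N\le e^{z|T|}$. We may therefore
truncate the contribution of each tile at $O(\eta^{-2})$, with an error
exponentially small in $\eta^{-2}$. A strip meets $O(\eta\sqrt n)$
tiles. By Hoeffding's inequality, its count deviates from the mean by
more than $\eta$ times its area with probability at most
$\exp(-c'\eta^7\sqrt n)=\exp(-c'n^{0.15})$, for a constant $c'>0$.

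Thus, with high probability, every strip holds between $1$ and
$1+O(\eta)$ times its area. Delete a uniformly random subset so as to
leave exactly $n$ points. By the hypergeometric tail bound, with high
probability each strip loses an $O(\eta)$ fraction of its points. The
resulting set is regular, and by (\ref{eq:ranks}) its permutation lies
in $\Omega(n,S)$. Finally, Chebyshev's inequality gives
$|\omega'|\le n+j$ with high probability, where $j=O(\sqrt\eta\,n)$.

{\em Comparing measures.} Let ${\cal G}$ be the family of $n$-point
subsets of $Q$ whose permutation lies in $\Omega(n,S)$. We have shown
that, with probability at least $1/2$, the set $\omega'$ consists of a
member of ${\cal G}$ and at most $j$ other points. The law of $\omega'$
has density at most $Z_T^{-t}$ with respect to $\nu$. So
(\ref{eq:split}) gives
\[
\frac12\le Z_T^{-t}\,\nu({\cal G})\sum_{i\le j}\frac{(z|U|)^i}{i!}
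\le Z_T^{-t}\,\nu({\cal G})\,e^{O(\sqrt\eta\,n\log n)}.
\]
Splitting each tile into its boundary zone and its interior gives
$Z(Q)\le Z_T^t\,e^{O(\eta n)}$. Since $\sqrt\eta\,n=n^{0.975}$, we obtain
$\nu({\cal G})\ge e^{-n^{0.98}}Z(Q)$.

The ranks of independent uniform points are independent of their sorted
coordinates, so the law of $\omega_\pi$ is $\nu$ conditioned on
${\cal G}$. With high probability all its distances are at least $r_0$.
Therefore
$\Pr(\omega_\pi\in{\cal E})\le Z(Q)\mu({\cal E})/\nu({\cal G})+o(1)$.
\end{proof}

\section{Shuffling Points within Blocks}
\label{sec:blocks}

\subsection{Free and Pinned Points}

Choose a {\em scale} $\delta$ between $(\log n)^{-7}$ and
$(\log n)^{-1}$ such that $b=\delta\sqrt n$ is $n$ divided by a power of
two. The {\em blocks} are the level sets of $i\mapsto\lceil i/b\rceil$.
Each has $b+O(1)$ positions, and the blocks at different scales are
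nested. A {\em cell} is a product $I\times J$ of a block on side 1 and a
block on side 2.

Two points of $\pi$ are {\em linked} if their cells are at distance at
most $S$. In particular, two points in the same cell are linked. A point
is {\em pinned} if it is linked to another point, and {\em free}
otherwise.

\begin{lemma}\label{lem:free}
There are constants $C_0$ and $\kappa\in(0,1)$ such that, at any given
scale, a uniform $\pi\in\Omega(n,S)$ has the following properties with
high probability.
\begin{enumerate}
\item[(a)] At most $C_0\delta n$ points are pinned.
\item[(b)] Whenever $A$ and $B$ are unions of blocks, $A\times B$
contains at least $\kappa|A||B|/n-n^{0.99}$ free points.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\omega_\pi$ is regular.

(a) By (\ref{eq:ranks}), two linked points correspond to points of
$\omega_\pi$ whose difference lies in a shell
$r_0\le\|v\|\le\sigma+O(\delta)$, of area at most $C'\delta$. Let
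$m=\lceil e^2z_0C'\delta n\rceil$, and suppose that at least $2m$ points
are pinned. Two-color a spanning forest of the graph of links, and take
$m$ pinned points of the more frequent color. Each lies in the shell
around some point outside this set of $m$. By (\ref{eq:split}), the
$\mu$-probability that a set has $n$ points and contains such a subset
is at most $(znC'\delta)^m/m!\le e^{-m}$. As $m/n^{0.98}\to\infty$,
Lemma \ref{lem:transfer} gives (a).

(b) Call a point of a set in $Q$ {\em isolated} if all other points are
at distance at least $c+1$. By (\ref{eq:ranks}), isolated points of
$\omega_\pi$ give free points of $\pi$. Choose an integer $R$ such that
vectors of maximum norm at least $R$ have norm at least $c+1$. Cover $Q$
by a grid of unit squares, and surround each by a concentric box of side
$2R+1$. The squares fall into $(2R+1)^2$ families, each with disjoint
boxes.

Let $W$ be a product of two unions of grid intervals. Under $\mu$,
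condition on all points outside one box. The probability that the box
contains exactly one point, and that this point lies in both $W$ and the
central square, is at least $e^{-z_0(2R+1)^2}$ times the area of that
intersection. Such a point is isolated. Now use the family of squares
that covers the largest part of $W$. The number of isolated points in
$W$ dominates a sum of independent indicators with mean at least
$8\kappa|W|$, for a constant $\kappa\in(0,1)$. It is therefore less than
$4\kappa|W|$ with probability at most $e^{-\kappa|W|}$.

There are $\exp(O(n^{0.55}))$ choices of $W$. By Lemma
\ref{lem:transfer}, with high probability $\omega_\pi$ has at least
$4\kappa|W|$ isolated points in every $W$ of area at least $n^{0.99}/4$.
By regularity, the coordinates with ranks in a block $I$ span grid
intervals of total length at least $|I|/(2\sqrt n)$. So the part of $Q$
corresponding to $A\times B$ contains a set $W$ of area at least
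$|A||B|/(4n)$. This proves (b) when $|A||B|/n\ge n^{0.99}$, and
otherwise (b) is trivial.
\end{proof}

\subsection{The Distribution within a Class}

Put two permutations of $\Omega(n,S)$ in the same {\em class} if they
have the same pinned points and their free points occupy the same cells.
Properties (a) and (b) depend only on the class, and we call a class
{\em admissible} if it has both. All estimates below are uniform over
admissible classes.

Fix such a class. Let $F_1$ and $F_2$ be the sets of positions used by
free points on the two sides, and let $b_I$ be the number of these
positions in a block $I$. A free point can be put anywhere in its cell
without violating the spread condition or changing the links. So a
uniform member of the class is obtained as follows: independently in
each block $I$ on each side, assign the $b_I$ free positions to its
$b_I$ free points by a uniform bijection.

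Call a block $I$ {\em thin} if $b_I<\kappa|I|/2$. Call a point {\em
good} if it is free and neither of its blocks is thin. Applying (b) to
the union of the thin blocks on one side and the whole of the other side
shows that this union has at most $2n^{0.99}/\kappa$ positions. Hence
\begin{equation}
\mbox{at most $2n^{0.99}$ free points fail to be good.} \label{eq:thin}
\end{equation}

Let $P(i,j)$ be the probability that $(i,j)$ is a good point of a
uniform member of the class. For $i\in I$ and $j\in J$ it is either $0$
or $1/(b_Ib_J)$. The matrix $P$ is supported on $F_1\times F_2$, and its
row and column sums are at most one. For some $\theta=O(\delta)$ and
$1\le D=O(\delta^{-2})$ we have
\begin{equation}
P(i,j)\le\frac Dn,\qquad \sum_{i,j}P(i,j)\ge(1-\theta)n.
\label{eq:entries}
\end{equation}

Moreover, for arbitrary subsets $A\subseteq F_1$ and $B\subseteq F_2$,
\begin{equation}
\sum_{i\in A,\,j\in B}P(i,j)\ge\kappa\frac{|A||B|}n-3n^{0.99}.
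\label{eq:rect}
\end{equation}
To see this, form random unions of blocks by including each $I$
independently with probability $|A\cap I|/b_I$ and each $J$ with
probability $|B\cap J|/b_J$ (reading $0/0$ as $0$). These unions have
expected sizes at least $|A|$ and $|B|$. The expected number of free
points in their product equals the expected number of free points in
$A\times B$. Now use (b) and (\ref{eq:thin}).

Finally, take $m=O(\log n)$ pairs $(i_1,j_1),\ldots,(i_m,j_m)$ with
distinct first coordinates and distinct second coordinates. If they lie
in distinct cells, the description by bijections gives
\begin{equation}
\Pr(\mbox{all are good points})=\left(1+O(m^2/b)\right)
\prod_{l=1}^mP(i_l,j_l). \label{eq:product}
\end{equation}
Otherwise the probability is zero. This equation takes the place of the
independence assumptions in [3].

\section{The Probability of Closing a Walk}
\label{sec:walk}

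From now on $k=\log_2n+O(1)$, and an admissible class is fixed. The {\em
ideal walk} follows a word as follows. At $+$ or $-$ it moves along the
chain, and dies if it falls off the end. At $\times$ it jumps to the
other side according to $P$ or its transpose, and dies with the missing
probability. Let $p_w(u,x)$ be the probability that the walk with word
$w$ goes from $u$ to $x$. Let $m_w(u)=\sum_xp_w(u,x)$ be its probability
of survival.

\begin{lemma}\label{lem:mix}
Let $w$ and $w'$ be words of length at most $k$, each with at least
$\sqrt k$ letters $\times$. Suppose that, started from $u$ and $u'$
respectively, they end on the same side. Then, uniformly,
\[
\sum_xp_w(u,x)\,p_{w'}(u',x)=\frac{m_w(u)\,m_{w'}(u')+o(1)}n.
\]
\end{lemma}

\begin{proof}
For a function $f$ on one side, write $\avg f=\frac1n\sum_if_i$ and
$\Var f=\avg{f^2}-\avg f^2$. By the Cauchy--Schwarz inequality it
suffices to show that $np_w(u,\cdot)$ has variance $o(1)$. We do this by
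turning (\ref{eq:rect}) into a weak Poincar\'e inequality, in the sense
of [17].

Let $f$ be $n$ times the distribution of the walk at some time after its
first jump. Then $0\le f\le D$ and $\avg f\le1$, so $\Var f\le D$. A
chain step changes the variance by $O(D^2/n)$. Consider a jump, say from
side 1, and let $g_j=\sum_if_iP(i,j)$. Since the row and column sums of
$P$ are at most one,
\begin{equation}
\frac1n\sum_{i,j}P(i,j)(f_i-g_j)^2\le\avg{f^21_{F_1}}-\avg{g^2}.
\label{eq:energy}
\end{equation}
For $x,y\in[0,D]$ we have
\[
(x-y)^2=2\iint_{0<\alpha<\beta<D}
\left(1_{x>\beta}1_{y<\alpha}+1_{x<\alpha}1_{y>\beta}\right)d\alpha\,d\beta.
\]
Apply (\ref{eq:rect}) to the corresponding level sets of $f$ and $g$.
The left side of (\ref{eq:energy}) is then at least
\[
\frac\kappa{n^2}\sum_{i\in F_1,\,j\in F_2}(f_i-g_j)^2-6D^2n^{-0.01}
\ge\frac\kappa2\avg{(f-a)^21_{F_1}}-6D^2n^{-0.01},
\]
where $a\le2$ is the average of $f$ on $F_1$. On the at most $\theta n$
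positions outside $F_1$ we have $(f-a)^2\le f^2+4$. It follows that
\[
\avg{f^2}-\avg{g^2}\ge\frac\kappa2\Var f-O(\theta+D^2n^{-0.01}).
\]

By (\ref{eq:entries}) and the Cauchy--Schwarz inequality, the mass lost
in the jump is
$\avg f-\avg g\le\sqrt{\theta\avg{f^2}}\le\sqrt\theta\,(1+\Var f)$.
Combining the last two estimates gives
\[
\Var g\le(1-\kappa/4)\Var f+O(\sqrt\theta+D^2n^{-0.01}).
\]
The final variance is thus at most
$(1-\kappa/4)^{\sqrt k-1}D+o(1)$. This is $o(1)$ because $D=k^{O(1)}$.
\end{proof}

\section{The Distribution of the Shortest Cycle at a Node}
\label{sec:law}

We now prove Theorem \ref{thm:main}. We use a {\em coarse} scale of
order $k^{-2}$ and a {\em fine} scale of order $k^{-6}$. With high
probability, the class of $\pi$ is admissible at both. Call a cycle {\em
short} if its length is at most $k$.

\subsection{Cycles through Exceptional Points}

Few walks from a typical node meet a pinned point, but those that do
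might be unusually likely to close up. The following switching argument
rules this out.

\begin{lemma}\label{lem:switch}
Fix an admissible class at some scale, and a set
${\cal B}\subseteq[n]^2$ that contains at most $\beta n$ points of each
member of the class. For a uniform member $\pi$ and a uniform node $v$,
the probability that $v$ is on a short cycle using a point of ${\cal B}$
is $O(k\theta+kD\beta)$.
\end{lemma}

\begin{proof}
Except with probability $O(k\theta+k\beta)$, all nodes within $k$ chain
steps of $v$ have good cross edges outside ${\cal B}$. Fix a word $w$.
It remains to count the pairs $(\pi,v)$ for which $w$ traces a cycle
from $v$, its first cross edge $(i,j)$ is good, and a later cross edge
lies in ${\cal B}$. Let $u$ be the node reached by the first cross edge,
and let $w'$ be the rest of the word.

Choose free positions $i'$ and $j'$ in the blocks of $i$ and $j$,
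avoiding the other cross edges of the cycle. There are at least $n/(2D)$
choices. The permutation $\pi'=(j\ j')\circ\pi\circ(i\ i')$ is in the
same class. In its graph, $w'$ still leads from $u$ to $v$ through a
point of ${\cal B}$.

The pair $(\pi',u)$ determines $v$, and hence $i$ and $j$. It then
determines $(i',j')$, the only point of $\pi'$ in the cell of $(i,j)$,
and hence $\pi$. For a given $\pi'$, following a fixed word is an
injective operation on nodes. So at most $2k\beta n$ starting nodes lead
to a point of ${\cal B}$ along $w'$. The pairs being counted therefore
have probability at most $2kD\beta/n$. Now sum over the $O(2^k)=O(n)$
words.
\end{proof}

Two points linked at the fine scale are also linked at the coarse scale.
So the set of points pinned at the fine scale is the same throughout a
coarse class. Apply Lemma \ref{lem:switch} at the coarse scale to this
set. We have $\theta=O(k^{-2})$, $D=O(k^4)$ and $\beta=O(k^{-6})$, and
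the bound is $O(1/k)$.

Next apply the lemma at the fine scale to the pairs in $F_1\times F_2$
with a coordinate in a thin block. By (\ref{eq:thin}) we may take
$\beta=2n^{-0.01}$, and the bound is again $o(1)$.

Thus, with high probability, all short cycles through a random node use
only points that are good at the fine scale. We call a cycle using only
such points {\em good}, and work from now on in one admissible fine
class.

\subsection{Counting Tuples of Cycles}

Choose $h\in\{1,2\}$ independent uniform nodes, called {\em roots}. Let
$X$ be the sum, over the roots, of the number of good short cycles
through the root. Put $\lambda=2^{k-1}/n$. We will show that for every
fixed $r\ge1$,
\begin{equation}
E\,[X(X-1)\cdots(X-r+1)]=(h\lambda)^r+o(1). \label{eq:moments}
\end{equation}
Constants may now also depend on $r$.

The left side counts ordered $r$-tuples of distinct rooted cycles. The
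{\em shape} $H$ of a tuple is the union of its cycles as an abstract
graph, with the directions of chain edges, the cross edges, the roots in
use and the $r$ cycles marked. Given $\pi$ and the roots, a shape can be
embedded in at most one way. So the left side of (\ref{eq:moments}) is
the sum, over shapes, of the probability of an embedding with good cross
edges.

Let $H$ have $|H|$ edges and a cycle space of dimension $s$. Its chain
edges form disjoint paths, which we call {\em segments}. Hence some
spanning forest contains all chain edges. Apply (\ref{eq:product}),
bound $P$ by $D/n$ on the $s$ edges outside the forest, and sum over the
placements of the forest. This gives
\begin{equation}
\Pr(H\mbox{ embeds})\le2(D/n)^s. \label{eq:crude}
\end{equation}
There is a further factor $1/(2n)$ if two roots lie in one component of
$H$.

The number of shapes with given $|H|\le rk$ and $s$ is at most
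$k^{O(s)}2^{|H|}$. Indeed, $H$ has at most $2s$ vertices of degree
three, and these and the roots divide it into $O(s)$ paths. There are
$k^{O(s)}$ choices for the endpoints and lengths of the paths, at most
$3\cdot2^{\ell-1}$ words for a path of length $\ell$, and $2^{O(s)}$
choices for the marked cycles.

Call a shape {\em standard} if
\begin{enumerate}
\item each of its $r$ cycles has length at least $0.9k$;
\item any two cycles with the same root meet in a single path, of fewer
than $k/10$ edges;
\item cycles with different roots are disjoint.
\end{enumerate}
Build $H$ by adding its cycles one at a time. A cycle that contributes a
new edge contributes at most $k$ edges and increases $s$. Hence
$|H|\le sk$ for every shape.

If condition 1 fails, starting with the offending cycle gives
$|H|\le sk-k/10$. The same follows if condition 2 fails, because the
offending pair either shares at least $k/10$ edges or has a union whose
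cycle space has dimension at least three. By (\ref{eq:crude}), these
shapes contribute at most
\[
\sum_{s\ge1}\left(\frac{k^{O(1)}D}n\right)^s2^{\min(sk-k/10,\;rk)}
\le n^{-1/10+o(1)}.
\]
If condition 3 fails, we use $|H|\le\min(s,r)k$ and the further factor
$1/(2n)$. The contribution is at most $n^{-1+o(1)}$.

A standard shape is determined by its $r$ pictures and their roots,
since cycles with the same root are glued exactly along the common
prefixes of their words. Each cycle has an edge of its own, so $s\ge r$.
Call a tuple of rooted pictures {\em typical} if
\begin{itemize}
\item each picture has length at least $0.9k$;
\item any $\lceil k/10\rceil$ consecutive letters of a picture include
at least $\sqrt k$ letters $\times$;
\item the $2r$ words have distinct prefixes of length
$\lfloor k/20\rfloor$.
\end{itemize}
Every typical tuple gives a standard shape. There are only $2^{o(k)}$
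possible stretches with fewer than $\sqrt k$ letters $\times$, so at
most $n^{r-1/20+o(1)}$ tuples are not typical. By (\ref{eq:crude}),
their standard shapes contribute $o(1)$. By (\ref{eq:pictures}), the
number of typical tuples is $(1+o(1))(h2^{k-1})^r$.

\subsection{Embedding a Typical Tuple}

To finish the proof of (\ref{eq:moments}), we show that the shape $H$ of
a typical tuple embeds with probability $(1+o(1))n^{-r}$.

A {\em placement} of $H$ is a map into the nodes that respects the
directed chain edges and sends the ends of each cross edge to opposite
sides. Its weight is the product of $P$ over the cross edges, times
$1/(2n)$ for each root in use. By (\ref{eq:product}), the embedding
probability is $1+o(1)$ times the total weight of the injective
placements whose cross edges lie in distinct cells.

We first remove these two restrictions. Every cycle of $H$ has at least
$\sqrt k$ cross edges, so no two cross edges join the same pair of
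segments. Hence, if either restriction fails, two different segments
meet a common block. There are $O(k^2)$ pairs of segments. Place the
segments in order along the spanning forest, as in (\ref{eq:crude}). The
later segment of a given pair meets a block of the earlier one with
probability $O(bD/n)$. These placements therefore have total weight
\[
O(k^2bD/n)(D/n)^r\le n^{-r-1/2+o(1)}.
\]

Now sum over all placements. Fix the placement of the trees formed by
the prefixes of length $\lfloor k/20\rfloor$. What remains is one path
for each cycle. Cut each of these paths at a middle vertex. Both halves
have at least $\sqrt k$ cross edges, so Lemma \ref{lem:mix} evaluates
the sum over each path.

The total weight is thus $n^{-r}(p+o(1))$, where $p$ is the probability
that the ideal walk survives when it is run from the roots along all
branches of the forest obtained by the cuts. The roots are uniform, and
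all transition matrices have row and column sums at most one. So at each
vertex of the forest the walk is at any given node with probability at
most $1/(2n)$. It dies at a given step with probability at most
$\theta+1/n$. Hence $p\ge1-rk(\theta+1/n)=1-o(1)$, and
(\ref{eq:moments}) follows.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Nonemptiness is part of Lemma \ref{lem:transfer}. Let
$k=\lfloor\log_2n\rfloor+a$ for a fixed integer $a$. By
(\ref{eq:moments}) and the Bonferroni inequalities,
$\Pr(X=0)=e^{-h\lambda}+o(1)$. We average over the fine classes and
recall that, with high probability, all short cycles through the roots
are good. This gives
\[
E\,\Phi_\pi(k)=e^{-\lambda}+o(1),\qquad
E\,\Phi_\pi(k)^2=e^{-2\lambda}+o(1).
\]
So $\Phi_\pi(k)-e^{-\lambda}\to0$ in probability. This holds
simultaneously for all $|a|\le a_0$, for any fixed $a_0$. Both functions
are nonincreasing in $k$ with values in $[0,1]$. As $a_0$ grows,
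$e^{-\lambda}$ tends to $1$ at $a=-a_0$ and to $0$ at $a=a_0$. The
convergence is therefore uniform in $k$.
\end{proof}

\section{The Packing Limit}
\label{sec:limit}

The proof above depends on the points having room to move. At the
packing limit they may have none. Proposition \ref{prop:limit} is an
elementary relative of the rigidity results in [15].

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Number positions and values from $0$. Write a position as $i=a(S+1)+r$,
with $0\le a<S$ and $0\le r\le S$. By (\ref{eq:srandom}), on any $S+1$
consecutive positions $\lfloor\pi(i)/S\rfloor$ takes each of its $S+1$
possible values once. It is therefore a bijective function of $r$. In
the same way, $a$ takes each of its $S$ possible values once on the
preimages of any $S$ consecutive values. Hence
\[
\pi(a(S+1)+r)=S\alpha(r)+\beta(a)
\]
for permutations $\alpha$ of $\{0,\ldots,S\}$ and $\beta$ of
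$\{0,\ldots,S-1\}$.

Take $r'<r$ with $\alpha(r)-\alpha(r')=\epsilon\in\{1,-1\}$. The
positions $(a,r)$ and $(a+1,r')$ differ by at most $S$. So
(\ref{eq:srandom}) forces $\beta(a)-\beta(a+1)$ to have the sign of
$\epsilon$, for every $a$ and every such pair. Thus $\alpha$ and $\beta$
are monotone in opposite directions. Both resulting permutations satisfy
(\ref{eq:srandom}).

In either one, the cross edges at positions $(a,r)$, $(a,r+1)$,
$(a+1,r+1)$ and $(a+1,r)$ form a cycle of length 8 together with four
chain edges. These cycles cover all nodes.
\end{proof}

\section{Turbo Graphs of Large Girth}
\label{sec:girth}

Algebraic constructions give cubic graphs on $N$ nodes with girth about
$\frac43\log_2N$ [18, 19, 20], and a recent preprint [21] goes beyond
this constant. A turbo graph must in addition split into two chains
joined by a matching. With the chains closed into cycles, such graphs
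are known as cycle permutation graphs, and they can have arbitrarily
large girth [22]. Permutations for turbo codes were derived from graphs
of large girth in [23, 24]. We know of no earlier proof that their girth
can exceed $\log_2n$ by a constant factor.

We start with an algebraic graph in which each side is a union of many
cycles. We then merge these cycles, using the edge exchange of Erd\H{o}s
and Sachs [25].

\subsection{The Base Graph}

The base graph is of the type studied in [19, 20]. We include a short
proof of its girth, since we also need to know its structure.

Let $d$ be large and $q=2^d$. Let $\zeta$ generate $\mathbb F_q^*$, and
put $\tau=\zeta+\zeta^{-1}$. If $\tau$ lay in a proper subfield
$\mathbb F_{q'}$, we would have $\zeta^{q'}=\zeta^{-1}$, which is
impossible. So the minimal polynomial $\varphi$ of $\tau$ over
$\mathbb F_2$ has degree $d$.

Over $\mathbb F_2[t]$, define involutions $M_i=I+tN_i$ of determinant
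one, where
\[
N_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
N_2=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
N_3=\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
The graph $\Gamma$ has nodes
$(g,x,y)\in SL_2(\mathbb F_q)\times\mathbb Z_2\times\mathbb Z_2$. Its
chain edges join $(g,x,y)$ to $(gM_i(\tau),x+1,y)$ for $i=1,2$. Its
cross edges join $(g,x,y)$ to $(gM_3(\tau),x,y+1)$. The coordinate $y$
gives the side.

The matrix $M_1(\tau)M_2(\tau)$ has eigenvalues $\zeta^{\pm2}$ and order
$q-1$. So the chain edges on each side form $q(q+1)$ cycles of length
$2(q-1)$, which we call {\em rings}.

\begin{lemma}
The graph $\Gamma$ has girth at least $4d$.
\end{lemma}

\begin{proof}
A cycle gives a product $W=M_{i_1}\cdots M_{i_\ell}$ with $\ell$ even,
cyclically adjacent indices distinct, and $W(\tau)=I$. We can write
$N_i=u_iv_i^T$, where $v_i^Tu_j=1$ for $i\ne j$. Hence
$\tr(N_{i_1}\cdots N_{i_\ell})=1$, and $\tr W$ has degree exactly $\ell$.

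Let $L=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. One
checks that $LN_i+N_iL=N_i+I$ for each $i$. With a prime denoting
differentiation in $t$, this gives $t(1+t)M_i'=LM_i+M_iL+tM_i$. By the
product rule,
\[
t(1+t)W'=LW+WL+\ell tW.
\]
The right side vanishes at $\tau$, so $W'(\tau)=0$. Thus $\varphi^2$
divides each entry of $W+I$. In characteristic two we have
$\tr W=\det(W+I)$, so $\varphi^4$ divides $\tr W$ and $\ell\ge4d$.
\end{proof}

\subsection{Merging the Rings}

The distance between two edges is the least distance between their
endpoints. We first {\em mark} four edges on each ring so that
\begin{enumerate}
\item[(i)] distinct marks are at distance greater than $d-10$;
\item[(ii)] for $d-10\le\ell\le4d$, at most $16d^22^{\ell-d}$ marks are
within distance $\ell$ of any edge.
\end{enumerate}
To do so, divide each ring into four arcs of at least $q/4$ edges. Make
each chain edge a candidate independently with probability $d^2/q$.
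Fewer than $2^{\ell+3}$ edges are within distance $\ell$ of a given
edge. We require that the candidates satisfy (ii) and that every arc has
at least $d^2/8$ of them. By Chernoff's bound, each of these $2^{O(d)}$
requirements fails with probability at most $e^{-d^2/400}$, so all can
be met.

Each candidate now has at most $d^2/64$ candidates within distance
$d-10$. Haxell's theorem [26] says that if the vertices of a graph of
maximum degree $\Delta$ are partitioned into sets of size at least
$2\Delta$, then some independent set contains a vertex from each set. It
lets us choose one candidate from each arc so that (i) holds.

Take $K\ge d^7$ disjoint copies of the marked graph. Suppose that $uv$
and $u'v'$ are unused marks on different chain cycles of the same side,
at distance greater than $4d$ in the current graph. A {\em splice}
replaces them by the new edges $uu'$ and $vv'$, and so merges the two
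chain cycles. It keeps the girth at least $4d$. Indeed, any new cycle
contains an old path that either joins $\{u,v\}$ to $\{u',v'\}$, or
joins the two ends of a removed edge without using that edge.

We claim that, after any sequence of splices, only $O(d^6q^2)$ unused
marks are within distance $4d$ of a given unused mark. Take a shortest
path to another such mark, and delete the edges created by splices. This
leaves $j$ pieces, each joining two marks within one copy of $\Gamma$.

The two marks of a piece are distinct. For the first and last pieces
this holds because the ends of the path are distinct unused marks. An
inner piece joining the two ends of one removed edge would have length
at least $4d-1$, making the whole path too long. By (i), every piece is
longer than $d-10$, and so $j\le4$.

For $j=1$ we can reach at most the $8q(q+1)$ marks of one copy. For
$2\le j\le4$, choose the lengths of the pieces and apply (ii) to each in
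turn. The number of marks reached is at most
\[
(4d)^j(16d^2)^j\,2^{4d-jd}=O(d^6q^2).
\]
This proves the claim.

A chain cycle formed from $m$ rings has $4m-2(m-1)>2m$ unused marks. If
a side has more than one chain cycle, take an unused mark on the one
with the fewest rings. The other cycles on that side carry at least
$Kq(q+1)$ unused marks. By the claim, one of these allows a splice. We
may thus continue until each side is a single cycle, of length
$n_0=2Kq(q^2-1)$, and the girth is still at least $4d$.

\subsection{Arbitrary Block Lengths}

\begin{proof}[Proof of Theorem \ref{thm:girth}]
Let $d$ be the largest integer with $2d^78^d\le n$, so that
$\log_2n=3d+O(\log d)$. Take $K=\lceil n/(2q(q^2-1))\rceil\ge d^7$. Then
$0\le n_0-n\le n_0/d^7$.

From the graph just constructed, delete a uniformly random set of
$n_0-n$ cross edges and suppress their endpoints. The original graph has
at most $2^{8d}$ paths with $4d$ nodes. A given one touches $m$ or more
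deleted edges with probability at most $2^{4d}d^{-7m}$. With
$m=\lceil2d/\log_2d\rceil$, a union bound shows that for some choice no
such path loses more than $2m$ nodes.

Every cycle of the new graph comes from an old cycle, which contains
such a path. So the girth is at least $4d-2m$. Removing one edge from
each chain cycle gives a turbo graph.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

For a uniformly chosen S-random permutation, the shortest cycle through
a typical node has asymptotically the distribution predicted in [3] for
an unconstrained one, as long as $S$ is at most a fixed fraction less
than one of the packing limit. Whatever such a constraint contributes to
iterative decoding, it does not delay the first return of information at
more than a vanishing fraction of the nodes, in the sense of this
distribution. A designed permutation can delay it at every node, to at
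least $(\frac43-o(1))\log_2n$ steps.

Theorem \ref{thm:main} has an additive error, so it does not count the
rare cycles of bounded length. It also concerns the uniform
distribution, and we have not proved it for the sequential search of [4]
that is used in practice. It remains open how close to the packing limit
the distribution first changes, and whether the constant $4/3$ can be
improved for turbo graphs.

\section*{References}

\begin{enumerate}
\item C. Berrou, A. Glavieux, and P. Thitimajshima (1993). Near Shannon
limit error-correcting coding and decoding: Turbo codes. {\it Proc.\
IEEE International Conference on Communications}, 1064--1070.

\item R. J. McEliece, D. J. C. MacKay, and J.-F. Cheng (1998). Turbo
decoding as an instance of Pearl's `belief propagation' algorithm. {\it
IEEE Journal on Selected Areas in Communications}, 16:140--152.

\item X. Ge, D. Eppstein, and P. Smyth (1999). The distribution of cycle
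lengths in graphical models for iterative decoding. arXiv:cs/9907002.
Journal version: {\it IEEE Transactions on Information Theory},
47:2549--2553, 2001.

\item S. Dolinar and D. Divsalar (1995). Weight distributions for turbo
codes using random and nonrandom permutations. TDA Progress Report
42-122, Jet Propulsion Laboratory.

\item D. Hadas and R. Peled (2022). Columnar order in random packings of
$2\times2$ squares on the square lattice. Preprint.

\item S. Crozier (2000). New high-spread high-distance interleavers for
turbo-codes. {\it Proc.\ 20th Biennial Symposium on Communications}.

\item C. A. Rogers (1951). The closest packing of convex two-dimensional
domains. {\it Acta Mathematica}, 86:309--321.

\item H. Bonneau, A. Hassid, O. Biham, R. K\"uhn, and E. Katzav (2017).
Distribution of shortest cycle lengths in random networks.
arXiv:1712.00098.

\item B. Bollob\'as (1980). A probabilistic proof of an asymptotic
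formula for the number of labelled regular graphs. {\it European Journal
of Combinatorics}, 1:311--316.

\item B. D. McKay, N. C. Wormald, and B. Wysocka (2004). Short cycles in
random regular graphs. {\it Electronic Journal of Combinatorics},
11:R66.

\item R. van der Hofstad, G. Hooghiemstra, and P. Van Mieghem (2005).
Distances in random graphs with finite variance degrees. {\it Random
Structures and Algorithms}, 27:76--123.

\item A. Mazumdar, A. Banerjee, and A. K. Chaturvedi (2005). On the
spread of random interleaver. arXiv:cs/0510067.

\item S. R. Blackburn, C. Homberger, and P. Winkler (2019). The minimum
Manhattan distance and minimum jump of permutations. {\it Journal of
Combinatorial Theory A}, 161:364--386.

\item D. Bevan, C. Homberger, and B. E. Tenner (2018). Prolific
permutations and permuted packings: downsets containing many large
patterns. {\it Journal of Combinatorial Theory A}, 153:98--121.

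\item S. R. Blackburn and T. Etzion (2023). Permutations that separate
close elements, and rectangle packings in the torus. arXiv:2306.03685.

\item D. Ruelle (1969). {\it Statistical Mechanics: Rigorous Results.}
Benjamin, New York.

\item M. R\"ockner and F.-Y. Wang (2001). Weak Poincar\'e inequalities
and $L^2$-convergence rates of Markov semigroups. {\it Journal of
Functional Analysis}, 185:564--603.

\item A. Weiss (1984). Girths of bipartite sextet graphs. {\it
Combinatorica}, 4:241--245.

\item M. Morgenstern (1994). Existence and explicit constructions of
$q+1$ regular Ramanujan graphs for every prime power $q$. {\it Journal
of Combinatorial Theory B}, 62:44--62.

\item J.-P. Tillich and G. Z\'emor (1997). Optimal cycle codes
constructed from Ramanujan graphs. {\it SIAM Journal on Discrete
Mathematics}, 10:447--459.

\item Girth above the $4/3$ benchmark for regular graphs of every fixed
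degree $d\ge3$. Preprint, arXiv:2612.47368.

\item J. Shawe-Taylor and T. Pisanski (1982). Cycle permutation graphs
with large girth. {\it Glasnik Matemati\v cki}, 17:233--236.

\item P. O. Vontobel (2002). On the construction of turbo code
interleavers based on graphs with large girth. {\it Proc.\ IEEE
International Conference on Communications}.

\item A. Mazumdar, A. K. Chaturvedi, and A. Banerjee (2006).
Construction of turbo code interleavers from 3-regular Hamiltonian
graphs. {\it IEEE Communications Letters}, 10(4). arXiv:cs/0512093.

\item P. Erd\H{o}s and H. Sachs (1963). Regul\"are Graphen gegebener
Taillenweite mit minimaler Knotenzahl. {\it Wiss.\ Z.\
Martin-Luther-Univ.\ Halle-Wittenberg Math.-Natur.\ Reihe}, 12:251--257.

\item P. E. Haxell (2001). A note on vertex list colouring. {\it
Combinatorics, Probability and Computing}, 10:345--347.
\end{enumerate}

\end{document}
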